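# How the number of arms changes the variance of treatment comparisons under minimization

Claude

*Autonomous unpublished manuscript*

*Abstract:* Under minimization, the null variance of a treatment–control comparison contains a design term that is usually obtained by simulation. We ask how this term depends on the number $K$ of treatments. For two binary factors, we first show that, apart from ties, exactly one sequential rule keeps every margin balanced to within one patient, and we give an exact representation of its allocations. Its interaction variance has a closed form for two arms and lies below that of complete randomization. For all large $K$ it lies above. This reversal holds for every covariate distribution with full support. Second, for equally likely strata we find a transition when the sample size $N$ is of order $K^2$. Below that order the interaction variance is doubled. At that order it stays random, and the imbalance is not asymptotically normal. Third, ordinary deterministic minimization on any number of uniform factors fills many small arms with Latin hypercube samples. A one-pass recursion gives a test for the two-factor rule that is valid whenever $N/K\to\infty$.

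## 1. Introduction

Trials that compare several treatments with one control often allocate patients by minimization (Taves, 1974; Pocock and Simon, 1975). This form of covariate-adaptive randomization (CAR) balances each prognostic factor separately and leaves their interactions uncontrolled. Under a nonlinear link, such interactions generally appear in the mean response even when the linear predictor is additive. Their imbalance then enters the variance of every comparison.

For a fixed number of arms, the imbalance is asymptotically normal (Hu and Zhang, 2020; Hu, Ye and Zhang, 2023; Zhang, 2023). Zhai and Hu (2026a) showed that it contributes a term $(K+1)\sigma_h^2/2$ to the variance of Wald statistics in generalized linear models (GLMs). They estimated this term by rerunning the allocation on the observed covariates. Zhai and Hu (2026b) gave a renewal formula for the imbalance covariance and reduced it, for two binary factors, to one unknown constant. Their simulation of a four-arm rule put that constant about 3% above its value under complete randomization. With two arms, simulations put it below that value when the coin is strongly biased (Zhao et al., 2024; Tao and Zhang, 2026). Tao and Zhang (2026) also modified the rule so that the two values agree.

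These results leave open how the design term changes with $K$. The factor $K+1$ might only compensate for the smaller arms, as it does under complete randomization. In that case, experience from two-arm trials would carry over to multi-arm trials.

We show that it does not carry over, and make three contributions: (1) for two binary factors, we solve the minimization rule with perfect marginal balance and prove that adding arms turns a variance reduction into a variance inflation; (2) we determine the limit law when $K$ grows with $N$, which is non-normal when $N\asymp K^2$; and (3) we identify a many-arm limit of ordinary minimization with any number of factors. We know of no earlier result of these kinds.

Section 2 describes the design and Section 3 states the results. Section 4 constructs a valid test, Section 5 gives a numerical illustration, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

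## 2. Minimization with Two Binary Factors

### 2.1 Framework and Notation

There are $m=K+1$ arms, with arm $0$ the control, and $n=N/m$ patients per arm on average. Let $T_{ia}$ indicate that patient $i$ is assigned to arm $a$, and write $\mathbf Z=(Z_1,\dots,Z_N)$ for the covariates.

**Assumption 1.** The $Z_i$ are independent, take values in $\mathcal S=\{-1,1\}^2$, and have fixed probabilities $\pi_s>0$.

**Assumption 2.** Given the covariates and assignments, the outcomes are independent, with laws that depend only on stratum and arm. The control laws are fixed, with means $\nu(s)$ and $0<\sigma_\varepsilon^2=\mathbb E\{\operatorname{Var}(Y\mid Z)\}<\infty$.

The hypothesis $H_{0k}$ says that arm $k$ has the control law in every stratum. Following Zhai and Hu (2026a), put
$$H_{N,k}=N^{-1/2}\sum_{i=1}^N(T_{ik}-T_{i0})\nu(Z_i).$$
Their Condition 2 requires these variables to be jointly asymptotically normal, each with variance $\sigma_h^2$. Define
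$$\chi_s=s_1s_2,\qquad \Delta=\sum_s\chi_s\nu(s),\qquad \kappa=\sum_s\pi_s^{-1},\qquad \sigma_I^2=\Delta^2/\kappa .$$
The residual of $\nu$ after regression on the main effects is $\Delta\chi_s/(\kappa\pi_s)$, which has variance $\sigma_I^2$. Under complete randomization this residual contributes exactly $\sigma_I^2$ to $m\sigma_h^2/2$, for every $K$. We use $\sigma_I^2$ as the benchmark.

### 2.2 Perfect Minimization

The *score* of an arm is the number of its patients who share the new patient's first level, plus the number who share the second. Call an arm *eligible* if it has the smallest score and, among arms with that score, the most patients. *Perfect minimization* chooses an eligible arm uniformly at random. The preference for larger arms is forced by the following property.

**Proposition 1.** *A sequential procedure keeps the arm counts within one of each other at every level of both factors, after every patient and for every covariate sequence, if and only if it always chooses an eligible arm. Eligible arms have identical margins. They are exactly the arms that minimize the increase in $\sum_a\|\sum_iT_{ia}(1,Z_i)\|^2$.*

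Thus every margin is allocated in complete blocks of size $m$. The last statement identifies the rule with the multi-arm form of the criterion of Begg and Iglewicz (1980), a deterministic case of the feature-balancing designs of Zhang (2023).

### 2.3 A Variance Recursion

The following quantity is computed from the covariate sequence in $O(N)$ operations.

**Step 1.** Place four markers, one for each stratum, and one unit of mass at the point $0$ of the circle $\mathbb Z/m\mathbb Z$.

**Step 2.** When patient $t$ has stratum $s$, move marker $s$ one step in direction $\chi_s$. If its old point is still occupied, set $d_t=0$. Otherwise, let $j$ be the mass at the old point, and let $\ell$ be the distance from that point to the nearest other marker in direction $-\chi_s$. Send mass $j/(\ell+1)$ to that marker's point and the rest to the new point of marker $s$. Set
$$d_t=\frac{\ell}{\ell+1}\,\frac{j^2}{m}.\tag{2.1}$$

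**Step 3.** Put
$$D_N=\sum_{t=1}^N d_t,\qquad \Lambda_N=\frac{\kappa m}{m-1}\,\frac{D_N}{n}.$$

Since $\ell\le m-1$ and $j\le1$, we have $0\le\Lambda_N\le\kappa$.

## 3. Main Results

### 3.1 Main Theorems

In this subsection Assumption 1 holds and patients are allocated by perfect minimization. The first theorem shows that $\Lambda_N$ is the ratio of the design term to the benchmark.

**Theorem 1.** *(i) There is a constant $C$, depending only on $\nu$, such that for all $N$, $K$ and $\mathbf Z$,*
$$\Big|\big\{\tfrac m2\,\mathbb E(H_{N,k}^2\mid\mathbf Z)\big\}^{1/2}-\Lambda_N^{1/2}\sigma_I\Big|\le Cn^{-1/2}.$$
*(ii) Let $K$ be fixed or vary with $N$, and let $n\to\infty$. Then $\mathbb P(\Lambda_N\ge c)\to1$ for some $c>0$. If $\Delta\ne0$, then*
$$\sup_x\Big|\mathbb P\big(\sqrt{m/2}\,H_{N,k}\le x\Lambda_N^{1/2}\sigma_I\mid\mathbf Z\big)-\Phi(x)\Big|\xrightarrow{P}0 .$$

The next theorem answers our question for fixed $K$.

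**Theorem 2.** *For fixed $K$, $\Lambda_N$ converges almost surely to a constant $\lambda_K$, and Condition 2 holds with $(K+1)\sigma_h^2/2=\lambda_K\sigma_I^2$. For every $(\pi_s)$,*
$$\lambda_1=\frac{\sum_s\pi_s^{-1}}{\sum_s\{\pi_s(1-\pi_s)\}^{-1}}$$
*and*
$$\frac34\le\lambda_1<1<\liminf_{K\to\infty}\lambda_K\le\limsup_{K\to\infty}\lambda_K\le\frac53 .$$

The same rule therefore balances the interaction better than complete randomization with two arms, and worse with many. The inflation can be larger still when $K$ and $N$ grow together.

**Theorem 3.** *Let $\pi_s=1/4$. There is a continuous function $v$ on $(\mathbb R/\mathbb Z)^2$, with $v(0,0)=2$ and $v(\frac12,\frac12)=1$, for which the following holds. If $K\to\infty$, $N/K\to\infty$ and $N/K^2\to\tau\in[0,\infty]$, then*
$$\Lambda_N\xrightarrow{D}\Lambda^{(\tau)}=\begin{cases}2,&\tau=0,\\[2pt] \int_0^1v\big(\sqrt{\tau/2}\;\mathbb W_r\big)\,dr,&0<\tau<\infty,\\[2pt] \int v=\lim_K\lambda_K,&\tau=\infty,\end{cases}$$
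*where $\mathbb W$ is a standard planar Brownian motion started at zero. Moreover,*
$$\sqrt{m/2}\,H_{N,k}\xrightarrow{D}\sigma_I\sqrt{\Lambda^{(\tau)}}\,G,$$
*where $G$ is standard normal and independent of $\Lambda^{(\tau)}$. If $0<\tau<\infty$ and $\Delta\neq0$, this limit is not normal.*

**Remark 1.** The limits $N\to\infty$ and $K\to\infty$ cannot be taken freely, since $\lim_K\lambda_K\le5/3<2$. The variance depends on the differences between the totals of opposite strata, taken modulo $m$. These differences have order $\sqrt N$, which is comparable with $m$ when $N\asymp K^2$.

### 3.2 Test Size under Common Calibrations

**Corollary 1.** *Under Assumptions 1–2, perfect minimization and $H_{0k}$, if $n\to\infty$, then the conditional law given $\mathbf Z$ of*
$$\frac{\sqrt{n/2}\,(\bar Y_k-\bar Y_0)}{(\sigma_\varepsilon^2+\Lambda_N\sigma_I^2)^{1/2}}$$
*converges in probability to $\mathcal N(0,1)$. For fixed $K$, the statistics of the true hypotheses are jointly asymptotically normal with correlations $1/2$.*

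By the delta method, the unadjusted GLM Wald statistic with working variance $W$ has limiting conditional variance $(\sigma_\varepsilon^2+\Lambda\sigma_I^2)/W$, where $\Lambda$ is the relevant limit above.

Another natural calibration uses $\sigma_\varepsilon^2+\sigma_I^2$, the residual variance after linear adjustment for both factors. Whenever $\Delta\ne0$, the resulting test is conservative for $K=1$ and inflated for every sufficiently large fixed $K$.

### 3.3 Additional Results with More Factors

The doubling in Theorem 3 also occurs under the usual tie-breaking rule. Consider $q\ge2$ independent factors, each uniform on $L\ge2$ levels. Assign each patient to an arm minimizing the weighted sum of its counts at the patient's levels, with weights $w_1,\dots,w_q>0$. Break all ties uniformly.

A *Latin set* consists of $L$ covariate vectors that use each level of each factor once (McKay, Beckman and Conover, 1979). Let $\nu=\sum_{A\subseteq\{1,\dots,q\}}\nu_A$ be the analysis-of-variance decomposition.

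**Theorem 4.** *Let $N=bLm$ for a fixed integer $b\ge1$, and let $K\to\infty$. The covariates in any two arms converge in distribution to two independent collections, each made of $b$ independent uniform Latin sets. Consequently,*
$$\frac m2\,\mathbb E H_{N,k}^2\longrightarrow\sum_{A\ne\emptyset}\Big\{1+\frac{(-1)^{|A|}}{(L-1)^{|A|-1}}\Big\}\operatorname{Var}(\nu_A).$$

Every two-factor interaction is inflated by $L/(L-1)$. For binary factors, interactions of even order are doubled and those of odd order vanish. The coefficients are the known ones for lattice sampling (Owen, 1994); the new point is that minimization produces this design.

## 4. Constructing Valid Test Statistics

Return to perfect minimization. Pool arms $0$ and $k$ only, and estimate $\Delta$ and $\sigma_\varepsilon^2$ from the within-stratum means and variances of the pooled sample. Define
$$\widetilde S_k=\frac{\sqrt{n/2}\,(\bar Y_k-\bar Y_0)}{\big[\hat\sigma_\varepsilon^2+\hat\Delta^2\,mD_N/\{(m-1)n\}\big]^{1/2}} .$$
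Both estimators are consistent under $H_{0k}$ (Section S7). By Corollary 1, $\widetilde S_k$ is asymptotically standard normal whenever $N/K\to\infty$, whatever the effects of the other treatments. For fixed $K$, Holm's procedure applied to these statistics therefore has asymptotic strong control of the family-wise error rate.

**Remark 2.** The Monte Carlo procedure of Zhai and Hu (2026a) holds the covariates fixed, so its target is the conditional variance in Theorem 1. The recursion replaces that simulation. Theorem 3 shows that the conditioning matters: when $N\asymp K^2$ and $\Delta\ne0$, no deterministic standardization gives a standard normal limit.

## 5. Numerical Illustration

Take Poisson outcomes, equally likely strata and $\nu(s)=8\cdot2^{s_1+s_2}$. This log-linear model has no interaction term, yet $\sigma_I^2=20.25$, while $\sigma_\varepsilon^2=W=12.5$. Table 1 is calculated from the limits above.

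**Table 1.** Limiting size of a nominal 5% two-sided test.

| Variance used | $K=1$ | $K\ll N\ll K^2$ |
|---|---|---|
| Wald, $W$ | 0.188 | 0.341 |
| Main effects, $\sigma_\varepsilon^2+\sigma_I^2$ | 0.033 | 0.123 |
| Two-arm value, $\sigma_\varepsilon^2+\frac34\sigma_I^2$ | 0.050 | 0.157 |
| Recursion, $\widetilde S_k$ | 0.050 | 0.050 |

## 6. Discussion

The design term depends on the number of arms, to the point that its comparison with complete randomization changes direction. A calibration should therefore use the actual number of arms and, when there are many, the actual covariate sequence.

The results have limits. Theorems 1–3 concern two binary factors, and Theorem 4 concerns uniform factors with bounded arm sizes. All four treat rules that randomize only at ties, so biased coins are not covered. We have not found the smallest $K$ with $\lambda_K>1$, or a closed form for $\lim_K\lambda_K$. The practical effect is small when $\sigma_I^2$ is small relative to $\sigma_\varepsilon^2$.

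## Supplementary Materials

### S1. Markers, Cells and the Proof of Proposition 1

Call the integers *sites*, and let *gap* $g$ lie between sites $g-1$ and $g$. Let $N_s(t)$ count stratum $s$ among the first $t$ patients, and put $\xi_s(t)=\chi_sN_s(t)$. Marker $s$ occupies all gaps congruent to $\xi_s(t)$ modulo $m$. It is a *right-mover* if $\chi_s=1$ and a *left-mover* otherwise.

A *cell* is the interval of sites between consecutive occupied gaps. The next site crossed by marker $s$ is $x_s(t)=\xi_s(t)$ for a right-mover, and $x_s(t)=\xi_s(t)-1$ for a left-mover. Define
$$F_s(x,t)=\chi_s\big\lceil\{\xi_s(t)-x\}/m\big\rceil .$$
A patient of stratum $s$ adds one to $F_s$ at the sites $x\equiv x_s(t)$ and changes nothing else. As $x$ passes marker $s$ from left to right, $F_s$ changes by $-\chi_s$.

Each factor level consists of one right-mover $s$ and one left-mover $s'$. The corresponding margin $F_s+F_{s'}$ is $m$-periodic in $x$ and equals the floor or the ceiling of $(\xi_s-\xi_{s'})/m$.

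**Lemma 1.** *Suppose the first $t$ patients went to eligible arms. There are integers $X_0,\dots,X_K$, distinct modulo $m$, such that arm $a$ contains $F_s(X_a,t)$ patients of stratum $s$. The arms eligible for a new patient of stratum $s$ are those located, modulo $m$, in the cell of $x_s(t)$.*

*Proof.* At $t=0$ take $X_a=a$. Assume the representation at time $t$, and let $\chi_s=1$; the other case is its mirror image.

Visit the sites $x_s,\dots,x_s+m-1$ in order. Marker $s$ is never passed. The other right-mover is $-s$, which shares no level with $s$. Passing it leaves the score unchanged and lowers the arm size by one. A left-mover shares exactly one level with $s$, so passing it raises both the score and the size by one. Hence the first cell is exactly the eligible set.

The functions $F_s$ are constant on cells. We may therefore permute the arms in that cell so that the chosen arm is at a site congruent to $x_s$. This gives the representation at time $t+1$. ∎

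Lemma 1 proves that eligible choices preserve balance and that eligible arms have identical margins. The increase in the quadratic criterion is $2(2\,\text{score}-\text{size})+3$. It rises at every marker passed above, which proves the last statement of Proposition 1.

For necessity, consider the first assignment to an ineligible arm $a'$, again with $\chi_s=1$, and let $a$ be eligible. If a left-mover separates them in the visiting order, then $a'$ already leads $a$ at one of the patient's levels, and balance fails immediately.

Otherwise only marker $-s$ separates them. After the assignment, $a'$ leads $a$ at level $s_1$ of the first factor and trails it at level $-s_2$ of the second. Suppose all later patients have stratum $(s_1,-s_2)$. Neither arm can accept one without breaking balance, and giving them all to other arms eventually breaks it too. ∎

### S2. Proof of Theorem 1(i)

Realize the design as follows. Place the arms uniformly at random on $0,\dots,m-1$. Give each patient to the arm at the crossed site, modulo $m$. Then shuffle the arms uniformly and independently within each new cell modulo $m$, keeping each arm in its own translate of that cell. Let $X_a(t)$ be the position after this shuffle. By Lemma 1 this is perfect minimization, and
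$$\sqrt{m/2}\,H_{N,k}=-\frac{\Delta}{\sqrt{2n}}\,\frac{X_k(N)-X_0(N)}m+O(n^{-1/2}),\tag{S.1}$$
with a deterministic error bound.

Let $\Pi_t$ average a function over the cells at time $t$. Given $\mathbf Z$, each $X_a$ is a Markov chain with kernels $\Pi_t$, and its residue modulo $m$ is always uniform. On $m$-periodic functions, $\Pi_t$ is an orthogonal projection for
$$\langle f,g\rangle=m^{-1}\sum_{x=0}^{m-1}f(x)g(x).$$

Call $u:\mathbb Z\to\mathbb R$ a *profile* if it is nondecreasing and $u(x+m)=u(x)+1$. An example is $\iota(x)=x/m$. The operator $\Pi_t$ maps profiles to profiles and preserves the mean of $u-\iota$. The difference of two profiles is periodic and has oscillation at most one.

Let $u_0(x)=\lfloor x/m\rfloor$ and $u_t=\Pi_tu_{t-1}$. If a moving marker leaves its gap occupied, the cells are only refined and $u$ is unchanged. Otherwise the crossed site is averaged with the $\ell$ sites of the cell behind the marker. It follows that the jumps of $u_t$ are the masses of Section 2.3, and that $d_t=\|u_t-u_{t-1}\|^2$.

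**Lemma 2.** *Given $\mathbf Z$, the variable $U_t=u_t(X_a(t))$ has mean zero and variance $D_t$.*

*Proof.* We show by induction that $U_t$ is orthogonal to every periodic function of $X_a(t)$. This holds at $t=0$ because $U_0=0$.

Put $g_t=u_t-u_{t-1}$, which is periodic and satisfies $\Pi_tg_t=0$. Since $u_t$ is constant on cells, $U_t=U_{t-1}+g_t(X_a(t-1))$. For periodic $f$, with expectations conditional on $\mathbf Z$,
$$\mathbb E\{U_tf(X_a(t))\}=\mathbb E\{U_{t-1}\,\Pi_tf(X_a(t-1))\}+\langle g_t,\Pi_tf\rangle=0 .$$
The same orthogonality gives $\mathbb EU_t^2=\mathbb EU_{t-1}^2+d_t$. ∎

The conditional standard deviation of $X_a(N)/m$ is therefore within one of $\sqrt{D_N}$. The positions are exchangeable and have a constant sum, so
$$\mathbb E\{(X_k-X_0)^2\mid\mathbf Z\}=\frac{2m}{m-1}\operatorname{Var}(X_0\mid\mathbf Z).$$
Together with (S.1), this proves part (i). ∎

### S3. Proof of Theorem 1(ii)

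For an evolution $f_t=\Pi_tf_{t-1}$, call $\sum_t\|f_t-f_{t-1}\|^2$ its *dissipation*. For periodic $f$, the dissipation equals the decrease in $\|f_t\|^2$.

Let $D^\circ(t,t')$ be the dissipation over $(t,t']$ started from $\Pi_t\iota$. Let $\rho(t,t')$ be the norm of $\Pi_{t'}\cdots\Pi_t$ on periodic functions of mean zero. Put $p=\min_s\pi_s^4$.

**Lemma 3.**

*(a) $\mathbb P(D_N\ge pn/256)\to1$ as $N\to\infty$.*

*(b) $\mathbb E\rho(t,t')^2\le3\{1-p/(8m)\}^{\lfloor(t'-t)/4\rfloor}$.*

*(c) For any profile at time $t$, the square root of its dissipation over $(t,t']$ is within one of $D^\circ(t,t')^{1/2}$.*

*Proof.* Suppose a function is constant on cells and jumps by $j$ at some gap. With conditional probability at least $p$, the markers at that gap leave one after another in the next steps. Nothing changes until the last one leaves. By the calculation giving (2.1), at least $j^2/(2m)$ is then dissipated, all within four steps.

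A profile that is constant on cells has a jump of at least $1/4$. Hence $32mD_N$ stochastically dominates a binomial variable with parameters $\lfloor N/4\rfloor$ and $p$, which gives (a).

A mean-zero periodic $f$ that is constant on cells has at most four jumps per period, so one has size at least $\|f\|/2$. Its expected squared norm thus contracts by the factor $1-p/(8m)$ every four steps. Apply this to an orthonormal basis of the mean-zero range of $\Pi_t$, whose dimension is at most three. This gives (b).

The centered difference of two profiles has norm at most one, and hence dissipation at most one. Minkowski's inequality gives (c). ∎

Part (a) gives the lower bound on $\Lambda_N$. For normality, it suffices by a subsequence argument to treat fixed $m$ and $m\to\infty$.

*Fixed $m$.* As in Zhai and Hu (2026b), we cut the sequence at returns to balance. Whenever all four markers coincide modulo $m$, all arms have the same margins. These times depend only on $\mathbf Z$. They are return times of a random walk on a finite group, so the longest excursion has length $O_P(\log N)$.

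Given $\mathbf Z$, the excursions contribute independent exchangeable vectors to $(\sum_iT_{ia}\nu(Z_i))_a$, each bounded by a constant times its length. The variance of each contrast has order $N$ by (a) and part (i). Lindeberg's theorem gives joint conditional normality, and exchangeability gives correlations $1/2$.

*The case $m\to\infty$.* Condition on $\mathbf Z$, and set
$$M_a(t)=\omega_t(X_a(t)),\qquad \omega_t=\Pi_{t+1}\cdots\Pi_N\iota .$$
These are martingales for the filtration of all positions. They satisfy $M_a(N)=X_a(N)/m$, and $|\omega_t-\iota|\le1$.

The counts $F_s(X_a(t),t)$ never decrease. Applying this to one right-mover and one left-mover gives $|X_a(t')-X_a(t)|\le t'-t+m$. Thus the increments of $M_a$ over blocks of at most $m$ patients are bounded by four.

The conditional variance of the increment over block $i$ is a periodic function of $X_a(im)$, with values in $[0,16]$. For blocks $i<i'$, these conditional variances have covariance at most $256\rho(im+1,i'm)$. By (b), their sum differs from its mean given $\mathbf Z$ by $O_P(\sqrt n)$. By Lemma 2, that mean is $D_N+O(\sqrt n)$.

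It remains to control the covariation. A one-step increment of $M_a$ equals $(\omega_t-\Pi_t\omega_t)(X_a(t))$, a periodic function with mean zero on each cell. Two arms are either shuffled independently or drawn without replacement from one cell. Their conditional covariances are therefore nonpositive, over single steps and hence over blocks.

Since $\sum_aM_a(t)$ is constant, exchangeability shows that the sum of these covariances has mean $-\{D_N+O(\sqrt n)\}/(m-1)$. The sum is therefore $o_P(n)$.

So $M_k-M_0$ has bounded block increments and predictable variation $2D_N+o_P(n)$. Apply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) conditionally, along almost surely convergent subsequences. Equation (S.1) completes the proof. ∎

### S4. Proof of Theorem 2

*Existence.* For an integer $B$, put $J=\lfloor n/B\rfloor$ and $D_i^\circ=D^\circ(iBm,(i+1)Bm)$. Lemma 3(c), Minkowski's inequality and $d_t\le1/m$ give
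$$\Big|\sqrt{D_N/n}-\Big(\frac1n\sum_{i<J}D_i^\circ\Big)^{1/2}\Big|\le B^{-1/2}+\sqrt{B/n}.\tag{S.2}$$
For fixed $m$, $D_i^\circ$ is a function of $\xi(iBm)$ modulo $m$ and the next $Bm$ covariates. These form a finite Markov chain that is irreducible on its reachable states. The average of the $D_i^\circ$ thus converges almost surely to a constant.

Letting $B\to\infty$ in (S.2) proves that $\Lambda_N\to\lambda_K$. Condition 2 follows from Section S3, or from (S.1) if $\Delta=0$.

*Two arms.* All the mass sits where the four markers last met. We have $d_t=1/4$ when they first gather at the other gap, and $d_t=0$ otherwise. By the law of large numbers, $\lambda_1=\kappa/\mu$, where $\mu$ is the mean duration of this passage.

Let $y\subseteq\mathcal S$ be the set of markers away from the target gap. The function $(-1)^{|Q\cap y|}$ is an eigenfunction of the walk, with eigenvalue $1-2\pi(Q)$. Consequently
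$$\sum_{\emptyset\ne Q\subseteq\mathcal S}\frac{1-(-1)^{|Q\cap y|}}{2\pi(Q)}$$
solves the first-step equations for the mean time to reach $y=\emptyset$. At $y=\mathcal S$ it gives
$$\mu=\sum_s\pi_s^{-1}+\sum_s(1-\pi_s)^{-1}.$$
This proves the formula and $\lambda_1<1$. The inequality $(1-\pi_s)^{-1}\le\frac19\sum_{s'\ne s}\pi_{s'}^{-1}$ gives $\mu\le4\kappa/3$, so $\lambda_1\ge3/4$.

*Lower bound for many arms.* For fixed $m$, write $\operatorname{av}$ for the limit of $N^{-1}\sum_{t<N}\mathbb E(\cdot)$, along a subsequence on which all the averages below converge. Under this averaging, $\xi(t)$ modulo $m$ is uniform on $(\mathbb Z/m\mathbb Z)^4$, and
$$\lambda_K=\frac{\kappa m^2}{m-1}\operatorname{av}d_{t+1}.$$

Let $A_t$ be the event that all circular distances between markers are at least $\sqrt m$. Its average probability tends to one. On $A_t$, let $j_s$ be the mass at marker $s$, and put $\gamma_s=1/(\kappa\pi_s)$. Both vectors sum to one, so
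$$\kappa\sum_s\pi_sj_s^2=1+\kappa\sum_s\pi_s(j_s-\gamma_s)^2 .$$
By (2.1),
$$\lambda_K\ge1+\kappa\operatorname{av}\Big\{\mathbf 1_{A_t}\sum_s\pi_s(j_s-\gamma_s)^2\Big\}-o(1).\tag{S.3}$$

Label the right-movers $1,2$ and the left-movers $3,4$. Let $E_t$ be the event that their cyclic order from left to right is $1,2,3,4$ and that all four cells have length at least $m/5$. Its average probability has a positive limit.

On $E_t$, every cell keeps length at least $m/10$ during the next $t_0=\lfloor m/10\rfloor$ steps. During this time, marker 2 is not the nearest marker behind any other, so it receives no mass. Each of its own moves multiplies its mass by at most $1-1/m$.

For large $m$, it makes at least $\pi_2m/20$ moves with conditional probability at least $1/2$. In that case $j_2(t+t_0)\le\vartheta j_2(t)$, where $\vartheta=e^{-\pi_2/20}$. This implies
$$\{j_2(t)-\gamma_2\}^2+\{j_2(t+t_0)-\gamma_2\}^2\ge\gamma_2^2(1-\vartheta)^2/2 .$$
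Both $A_t$ and $A_{t+t_0}$ hold here. The average in (S.3) is thus bounded away from zero, and $\liminf_K\lambda_K>1$.

*Upper bound for many arms.* The profile $u_t^*=-\sum_s\gamma_s\chi_sF_s(\cdot,t)$ has mass $\gamma_s$ at marker $s$. Let $e_t$ be $u_t-u_t^*$ minus its mean, so that $|e_t|\le1$.

If the next stratum is $s$, then $\Pi_{t+1}$ maps $e_t+\chi_s\gamma_s(\mathbf 1_{\{x\equiv x_s\}}-1/m)$ to $e_{t+1}$, with residual $u_t-u_{t+1}$. Hence
$$\|e_{t+1}\|^2+d_{t+1}=\|e_t\|^2+\frac2m\chi_s\gamma_se_t(x_s)+\gamma_s^2\,\frac{m-1}{m^2}.$$
Averaging and telescoping give
$$\lambda_K=1+\frac{2m}{m-1}\operatorname{av}R_t,\qquad R_t=\sum_s\chi_se_t(x_s).$$

Configurations with coinciding markers contribute $O(1/m)$. If the directions alternate around the circle, the markers face each other in pairs across common cells, and $R_t=0$. In the order $1,2,3,4$, only markers 2 and 3 face each other, and
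$$R_t=(\gamma_2-j_2)+(\gamma_3-j_3)\le\gamma_2+\gamma_3 .$$
The other three non-alternating orders are analogous. Each marker belongs to this single facing pair in two of the six equally likely cyclic orders. Therefore $\operatorname{av}R_t\le1/3+O(1/m)$, which gives the bound $5/3$. ∎

### S5. Proof of Theorem 3

**Lemma 4.** *Let $\pi_s=1/4$ and fix an integer $B$. There is a continuous function $\mathcal D_B$ on $(\mathbb R/\mathbb Z)^4$ such that, as $m\to\infty$,*
$$\mathbb E\big\{|D^\circ(t,t+Bm)-\mathcal D_B(\xi(t)/m)|\ \big|\ \xi(t)\big\}\to0$$
*uniformly in $\xi(t)$.*

*Proof.* It suffices to show that, for every sequence of starting points with $\xi(t)/m\to y$, the bounded variable $D^\circ$ converges in probability to a constant depending only on $y$. Continuity and uniformity then follow by compactness.

Rescale space and time by $m$. The marker paths converge uniformly in probability to $y_s+\chi_sr/4$, for $0\le r\le B$. Paths of opposite direction meet at finitely many times. Delete the $\epsilon$-neighborhoods of these times and of zero. The deleted steps contribute $O(\epsilon)$ to $D^\circ$.

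One step changes a profile by at most $2/m$ in mean absolute value. A deleted interval therefore changes it by $O(\sqrt\epsilon)$ in norm. Replace the evolution on each deleted interval by a single projection at its right endpoint, and count dissipation only on the retained intervals. By the argument of Lemma 3(c), the square root of the dissipation changes by $O(\sqrt\epsilon)$, uniformly in large $m$. It is thus enough to prove convergence for this modified evolution with $\epsilon$ fixed.

First suppose $y_1\ne y_2$ and $y_3\ne y_4$. On a retained interval, all cell lengths have order $m$, so the masses change by $O(1/m)$ per step. The rescaled move counts converge uniformly to linear functions of slope $1/4$. Every subsequential limit therefore solves the following linear system. Marker $s$ passes mass to the marker behind it at rate $j_s/\{4\ell_s(r)\}$, where $\ell_s(r)$ is their limiting distance. Dissipation accumulates at rate
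$$\tfrac14\sum_sj_s^2 .\tag{S.4}$$
The coefficients are bounded and continuous, so the solution is unique. The profile converges in mean square, and the next projection gives convergent initial masses for the next interval. Induction over the intervals finishes this case.

Now suppose $y_1=y_2$; the case $y_3=y_4$ is handled in the same way, simultaneously if necessary. With probability tending to one, the two markers stay within $m^{2/3}$ of each other. Let $j'$ be the mass at the front one, with $j'=0$ when they coincide.

On a retained interval the front marker receives no mass, so $j'$ is nonincreasing. Each of its moves multiplies $j'$ by at most $1-1/(m^{2/3}+1)$. Thus $j'=o_P(1)$ after the first $m^{3/4}$ steps. The pair then acts as one marker, located at its rear member and carrying the total mass. The rear position also advances at limiting speed $1/4$. The preceding argument applies, with the pair counted once in (S.4). ∎

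Let $B$ and $B'$ be multiples of four, so that the limiting paths return to their starting points at these times. Lemmas 3(c) and 4 give
$$\Big|\sqrt{\mathcal D_{BB'}/(BB')}-\sqrt{\mathcal D_B/B}\Big|\le B^{-1/2}.$$
Hence $16\mathcal D_B/B$ converges uniformly to a continuous function $v$, with error $O(B^{-1/2})$.

Rotating all markers together leaves $\mathcal D_B$ unchanged. Advancing them along their limiting paths changes $\sqrt{\mathcal D_B}$ by $O(1)$, by Lemma 3(c). So $v$ depends only on $(y_1-y_2,\,y_3-y_4)$.

At $y=0$ there are two effective markers, and reflection symmetry of the limiting system gives each of them mass $1/2$. By (S.4), $v(0,0)=2$. At $y=(0,\frac12,0,\frac12)$, reflection and rotation by $1/2$ make all four masses equal. Hence $v(\frac12,\frac12)=1$.

Let $\theta_i=(\xi_1-\xi_2,\ \xi_3-\xi_4)/m$, evaluated at time $iBm$. By (S.2) and Lemma 4,
$$\Lambda_N=\frac1J\sum_{i<J}v(\theta_i)+O(B^{-1/2})+o_P(1).$$
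The process $(\xi_1-\xi_2,\xi_3-\xi_4)$ is simple random walk on $\mathbb Z^2$, with step covariance $I/2$. For $\tau<\infty$, Donsker's theorem followed by $B\to\infty$ gives the stated limit.

For $\tau=\infty$, fix a nonconstant character $\psi$ of the torus. Its one-step Fourier coefficient $\varphi$ is real and satisfies $1-\varphi\asymp m^{-2}$. Therefore
$$\mathbb E\Big|\frac1J\sum_{i<J}\psi(\theta_i)\Big|^2\le\frac{2}{J(1-\varphi^{Bm})}=O(m^2/N)\to0 .$$
Approximating $v$ by trigonometric polynomials gives $\Lambda_N\to\int v$ in probability. Choosing $N_K\ge K^3$ with $|\mathbb E\Lambda_{N_K}-\lambda_K|\le1/K$ shows that $\lambda_K\to\int v$.

Theorem 1(ii) now gives the limit of $H_{N,k}$, and (S.1) covers $\Delta=0$.

Finally, let $0<\tau<\infty$. With positive probability the scaled Brownian path stays near $(0,0)$. With positive probability it instead spends nearly all its time near $(\frac12,\frac12)$. So $\Lambda^{(\tau)}$ is not constant, and the kurtosis of the limit is $3\,\mathbb E(\Lambda^{(\tau)})^2/(\mathbb E\Lambda^{(\tau)})^2>3$. ∎

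### S6. Proof of Theorem 4

We use the differential-equation method of Kurtz (1970). The chosen arm has at most the average score, which is at most $bL\sum_fw_f$. All arm sizes are therefore bounded by a constant independent of $m$.

Divide the trial into $b$ rounds of $Lm$ patients. At the start of a round, call an arm *regular* if it received exactly one Latin set in each earlier round. Call that sequence of sets its *history*. Assume inductively that all but $o_P(m)$ arms are regular, and that the empirical distribution of histories converges to the uniform distribution.

Say that a covariate vector $z$ *fits* a set $S$ if it shares no level with any member of $S$. Let $y_{h,S}$ be the fraction of arms that were regular with history $h$ and have so far received $S$ in this round. Let $a_z$ be the sum of $y_{h,S}$ over all $h$ and all $S$ that $z$ fits.

Suppose $a_z>0$. Among the regular arms, those that $z$ fits are exactly those of smallest score. A patient with covariates $z$ thus goes either to an irregular arm or to a uniformly chosen fitting regular arm. Irregular arms absorb only $o_P(m)$ patients, because arm sizes are bounded.

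Measure time $r$ in units of $m$ patients. While all $a_z$ are bounded below, Doob's and Gronwall's inequalities give uniform convergence to the solution of
$$\dot y_{h,S}=L^{-q}\Big(\sum_{z\in S}\frac{y_{h,S\setminus\{z\}}}{a_z}-\sum_{z\text{ fits }S}\frac{y_{h,S}}{a_z}\Big).$$

The system and its initial condition are invariant under permutations of histories, and under permutations of levels acting on $S$. By uniqueness, so is the solution. Thus $a_z$ does not depend on $z$. Since the mean of $|S|$ is $r$,
$$a_z=\sum_{h,S}y_{h,S}(1-|S|/L)^q\ge L^{-q}(1-r/L).$$
The approximation therefore holds up to time $L-\epsilon$. At that time the fraction of incomplete sets is at most $\epsilon$, and the remaining patients affect at most $\epsilon m$ arms. Level permutations act transitively on Latin sets. Letting $\epsilon\to0$ completes the induction.

Exchangeability converts the empirical limit into the stated joint limit for two arms. Boundedness gives convergence of second moments.

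In two distinct members drawn at random from a uniform Latin set, each coordinate is sampled without replacement, independently across coordinates. The covariance of $\nu_A$ at these two members is therefore $\{-1/(L-1)\}^{|A|}\operatorname{Var}(\nu_A)$, and different components are uncorrelated. Summing over the members gives the formula. ∎

### S7. Proof of Corollary 1

By Lemma 1, arm $a$ has $N_s(N)/m-\chi_sX_a(N)/m+O(1)$ patients in stratum $s$, and $n+O(1)$ patients in total. By Lemma 2, $X_a(N)/m=O_P(\sqrt n)$. The stratum proportions in arms $0$ and $k$ thus converge to $\pi_s$. The law of large numbers then gives the consistency used in Section 4. Moreover,
$$\sqrt{n/2}\,(\bar Y_k-\bar Y_0)=\sqrt{m/2}\,H_{N,k}+\frac1{\sqrt{2n}}\sum_i(T_{ik}-T_{i0})\{Y_i-\nu(Z_i)\}+o_P(1).$$
Given the covariates and assignments, the second term converges to $\mathcal N(0,\sigma_\varepsilon^2)$. Combine its conditional characteristic function with Theorem 1(ii), or with (S.1) if $\Delta=0$. This proves the first assertion. For fixed $K$, the same argument applies to linear combinations, using the joint limit in Section S3. ∎
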